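# Which Multiagent Q-Learning Rules Converge? A Complete Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiagent Q-learning replaces the maximum in Q-learning by a *backup rule*, which assigns a payoff vector to each stage game. We determine exactly which rules converge in all discounted stochastic games. We assume only that adding a constant to an agent's payoffs adds that constant to its value. A rule converges if and only if it is continuous and *hierarchical*: after one linear change of payoff coordinates, the $k$th value depends only on the first $k$ payoffs and is monotone in the $k$th. Every convergent method is therefore a stack of zero-sum learners. Among continuous rules, the same condition characterizes convergence of value iteration and uniqueness for the Bellman equation. When a continuous rule of linear growth violates it, learning fails even under ordinary decreasing rates. As applications, we prove a converse to the nonexpansion theorem for generalized Q-learning, show that a convergent symmetric method without interpersonal comparisons must ignore the other agents' rewards, refute a uniqueness conjecture for multiplayer Coco values, and identify the linear reward structures on which Nash Q-learning has a convergent selection rule.

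**Keywords:** Reinforcement Learning, Q-learning, Multiagent Learning, Stochastic Games

## 1. Introduction

A common way to design a multiagent learning algorithm is to keep the Q-learning update and change the way a table of Q-values is summarized. The minimax value gives Minimax-Q (Littman, 1994). Nash equilibrium gives NashQ (Hu and Wellman, 2003). Other choices give Friend-or-Foe Q, Correlated-Q and Coco-Q. Some of these methods converge in every game and others do not, and each has needed its own proof or counterexample.

Hu and Wellman proved that NashQ converges if it always backs up a global optimum, or always backs up a saddle point. They pointed out that this hypothesis concerns the tables met during learning, so it cannot be checked in advance. They asked about the ground between coordination and pure conflict, and they hoped for an understanding that would guide the search among the many possible variants of their algorithm. That search raises a definite question: *which ways of summarizing a stage game make Q-learning converge?*

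We answer this question for all rules that respect the addition of constants to payoffs. A rule converges in every game exactly when it is continuous and hierarchical (Theorem 12). Under a hierarchical rule, some weighted sum of the agents' payoffs is backed up monotonically and without reference to anything else. A second weighted sum is backed up monotonically given the first, and so on. The condition concerns the rule alone.

Sufficiency follows from familiar contraction arguments. The work lies in necessity, because a failure of contraction does not by itself prevent convergence. Indeed, some convergent rules are not even Lipschitz. We view an acyclic stochastic game as a circuit whose gates are copies of the rule, and we study the linear maps that such circuits can approximate. These maps span an algebra. Either the algebra is triangular in a way that makes the rule hierarchical, or circuits can amplify some signal by any factor, positive or negative. Feeding an amplifier back into itself then prevents convergence.

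The characterization settles the status of whole families of algorithms at once. For example, a convergent rule that backs up the payoff of some joint strategy must sometimes let an agent choose between two outcomes no better than by a coin toss, however large the stakes. Smoothing or refining an equilibrium concept cannot avoid this.

Section 2 fixes the model, and Section 3 defines hierarchical rules. Section 4 proves the characterization and shows that it does not depend on unusual learning rates. Section 5 applies it to particular algorithms. The last two sections discuss earlier work and the scope of the results.

## 2. Background Concepts

### 2.1 Backup Rules and Stochastic Games

Payoff vectors lie in a Euclidean space $E$ of dimension $d\ge1$. For $n$ agents with unrelated rewards, $E=\mathbb R^n$. Given a finite set $A$ of joint actions, a *table*, or stage game, is an element $q\in E^A$. We write $\|q\|=\max_a|q(a)|$, and $q+c$ for the table obtained by adding $c\in E$ to every entry.

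**Definition 1** *A* backup rule *is a measurable map $f:E^A\to E$ such that*

$$f(q+c)=f(q)+c\qquad\text{for all }q\in E^A,\ c\in E. \tag{1}$$

*A* scheme *$\mathcal F$ is a nonempty set of backup rules on the same space $E$, possibly with different action sets.*

Condition (1) says that the origin of each agent's utility scale is irrelevant. Schemes allow the rule to vary with the action sets, or with a label on the state such as "friend" or "foe." A scheme is *continuous* if each of its rules is. It has *linear growth* if each rule satisfies $|f(q)|\le C_f(1+\|q\|)$ for some constant $C_f$.

**Definition 2** *An $\mathcal F$-game consists of a finite state space $S$, a rule $f_s\in\mathcal F$ with action set $A_s$ for each state, rewards $r(s,a)\in E$, transition probabilities $p(s'|s,a)$, and a discount factor $\beta\in[0,1)$.*

A Q-function assigns a table $Q(s)$ to each state, and $f_s(Q(s))$ is the *value* of that state. The Bellman operator is

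$$(TQ)(s,a)=r(s,a)+\beta\sum_{s'}p(s'|s,a)\,f_{s'}(Q(s')).$$

A *solution* is a fixed point of $T$. *Value iteration* is the recursion $Q_{t+1}=TQ_t$.

### 2.2 Stochastic Averaging

Consider $z_{t+1}=(1-\alpha_t)z_t+\alpha_ty_t$, where $\alpha_t\in[0,1)$ is chosen before $y_t$ is drawn, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. We use two standard facts.

**(A1)** $\limsup|z_t|\le\limsup|y_t|$.

**(A2)** If $y_t$ is the sum of a bounded sequence with constant conditional mean $\mu$ and a sequence tending to zero, then $z_t\to\mu$ with probability 1.

The first is elementary. The second follows from the first and the supermartingale theorem of Robbins and Siegmund (1971).

## 3. Multiagent Q-Learning

### 3.1 The Learning Algorithm

Learning starts from an arbitrary $Q_0$ and follows

$$Q_{t+1}(s,a)=(1-\alpha_t(s,a))\,Q_t(s,a)+\alpha_t(s,a)\big[r(s,a)+\beta f_{s'}(Q_t(s'))\big], \tag{2}$$

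where $s'$ is a fresh draw from $p(\cdot|s,a)$. Entries that are not updated have rate zero.

**Assumption 1** *The rates $\alpha_t(s,a)\in[0,1)$ are determined before the draws at time $t$. With probability 1, $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ for every $(s,a)$.*

**Definition 3** *A scheme is* convergent *if $Q_t$ has a finite limit with probability 1, for every $\mathcal F$-game, every $Q_0$, and all rates satisfying Assumption 1.*

The definition allows the limit to depend on the initial guess and on chance.

### 3.2 Hierarchical Schemes

For a linear functional $\ell$ on $E$, let $\ell q\in\mathbb R^A$ be the result of applying $\ell$ to each entry of $q$. Inequalities between real tables are entrywise.

**Definition 4** *A scheme is* hierarchical *if there is a basis $\ell_1,\dots,\ell_d$ of linear functionals on $E$ such that, for all $f\in\mathcal F$, all $k$ and all tables $q,q'$,*

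$$\ell_jq=\ell_jq'\ \text{ for } j<k\quad\text{and}\quad\ell_kq\le\ell_kq'\qquad\Longrightarrow\qquad\ell_kf(q)\le\ell_kf(q').$$

Equivalently, $\ell_kf(q)=\varphi_k(\ell_1q,\dots,\ell_kq)$, where $\varphi_k$ is nondecreasing in its last argument. By (1), it also commutes with adding constants to that argument. Any real function $\varphi$ with these two properties is nonexpansive in the maximum norm. It also has the standard representation (see Rubinov and Singer, 2001)

$$\varphi(u)=\max_{y\in\mathbb R^A}\ \min_{a\in A}\ \big[u(a)-y(a)+\varphi(y)\big].$$

Each level is thus the value of a zero-sum game whose rules are set by the earlier levels.

Friend-Q and Foe-Q are hierarchical in the agents' own coordinates. Two-agent Coco-Q is hierarchical in the sum and the difference of the payoffs. For an example with dependence between levels, let $f^1(q)=\max_aq^1(a)$, and let $f^2(q)$ be the average of $q^2$ with weights proportional to $e^{q^1(a)}$. This rule is continuous and hierarchical, but not Lipschitz.

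## 4. Convergence

Throughout this section we assume that $f(0)=0$, so that a table whose entries all equal $c$ has value $c$. This loses no generality. Replacing $f_s$ by $f_s-f_s(0)$, while adding $f_s(0)$ to the rewards and Q-values at $s$, preserves both (2) and the Bellman equation.

### 4.1 Proof of the Characterization

We begin with sufficiency, which follows the method of Szepesvári and Littman (1999).

**Lemma 5** *If $\mathcal F$ is continuous and hierarchical, every $\mathcal F$-game has a unique solution $Q_*$. Value iteration converges to $Q_*$, and under Assumption 1 so does (2), with probability 1.*

**Proof.** Write $Q^k=\ell_kQ$. Given $Q^1,\dots,Q^{k-1}$, the $k$th coordinate of $T$ is a $\beta$-contraction in $Q^k$. Solving level by level gives a unique $Q_*$.

Let $W_t$ follow (2) with the same rates and draws, but with $Q_*(s')$ in place of $Q_t(s')$ inside the bracket. By (A2), $W_t\to Q_*$. Suppose that $Q_t^j\to Q_*^j$ for $j<k$, and put $\Delta_t=Q_t^k-W_t^k$. Since $\varphi_k$ is nonexpansive in its last argument and continuous in the others,

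$$|\ell_kf_s(Q_t(s))-\ell_kf_s(Q_*(s))|\le\|Q_t^k-Q_*^k\|+o(1). \tag{3}$$

Each entry of $\Delta_t$ is therefore averaged with a number of magnitude at most $\beta\|\Delta_t\|+\lambda_t$, where $\lambda_t\to0$. By induction on $t$,

$$\|\Delta_t\|\le\max\{\|\Delta_0\|,\ \sup\nolimits_u\lambda_u/(1-\beta)\}.$$

Now (A1) gives $\limsup\|\Delta_t\|\le\beta\limsup\|\Delta_t\|$, so $\Delta_t\to0$. For value iteration, (3) gives $\|Q^k_{t+1}-Q^k_*\|\le\beta\|Q^k_t-Q^k_*\|+o(1)$, with the same conclusion. □

**Lemma 6** *A convergent scheme is continuous.*

**Proof.** Suppose $f\in\mathcal F$ is discontinuous at $q$. Fix an orthonormal basis $e_1,\dots,e_d$ with associated $\ell_1$ norm $|\cdot|_1$, and put $\rho_j=2^{-j-2}$. Choose tables $q_j$ with $|q_j(a)-q(a)|_1\le\rho_j$ for all $a$, such that $q_j=q$ for even $j$, while $f(q_j)$ stays a fixed positive distance from $f(q)$ for odd $j$.

We build a game that uses $f$ at every state, with $\beta=1/2$. There are $2d$ absorbing states with rewards $\pm e_i$. Their tables start at the constants $\pm2e_i$ and never change. At state $s_1$, action $a$ pays $q(a)$ and leads to a uniformly random absorbing state. At state $s_0$, every action pays zero and leads to $s_1$.

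Start with $Q_0(s_1)=q$, and write $y(a)=Q(s_1,a)-q(a)$. An update moves $y(a)$ toward a random $\pm e_i$, so $|y(a)|_1\le1$ always. Round $j=1,2,\dots$ has three steps.

1. Update each entry outside $s_0$ exactly $N$ times with rate $N^{-2/3}$. Afterward the conditional expectation of $|y(a)|^2$ is at most $e^{-N^{1/3}}+N^{-1/3}$. Take $N\ge8^j$ so large that, with conditional probability at least $1/2$, we have $|y(a)|_1\le\rho_j$ for all $a$.

2. If this event occurs, treat each $a$ in turn. Let $y=y(a)$ and $y'=q_j(a)-q(a)$. By the intermediate value theorem, $|y'-\lambda y|_1=1-\lambda$ for some $\lambda\in(0,1]$. Then $1-\lambda\le2\rho_j$, and
$$y'=\lambda y+\sum_i\lambda_i\sigma_ie_i,\qquad\lambda_i\ge0,\quad\sum_i\lambda_i=1-\lambda,\quad\sigma_i=\pm1.$$
Make $d$ updates, the $i$th with rate $\lambda_i/(\lambda+\lambda_1+\dots+\lambda_i)\le4\rho_j$. If the draws are $\sigma_1e_1,\dots,\sigma_de_d$, the result is exactly $y'$.

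3. Move each entry at $s_0$ halfway to $\frac12f(Q(s_1))$, using $2^j$ equal rates.

In round $j$, each entry receives total rate at least $1/2$ and total squared rate $O(2^{-j})$. Thus Assumption 1 holds. Step 2 ends with $Q(s_1)=q_j$ with conditional probability at least $\frac12(2d)^{-d|A|}$. Almost surely, this happens for infinitely many even $j$ and infinitely many odd $j$.

The targets in step 3 therefore do not converge. Each target equals twice the new entry minus the old one, so the entries at $s_0$ do not converge either. □

From now on $\mathcal F$ is continuous. We next describe what acyclic games can compute.

**Definition 7** *A* circuit *with $k$ inputs is a map $E^k\to E$ built from the inputs and constants by finitely many operations of three kinds: taking a convex combination, adding a constant, and forming $f((g_a)_{a\in A})$ from circuits $g_a$ and a rule $f\in\mathcal F$. Let $\mathcal G_k$ be the closure of these maps under uniform convergence on compact sets. Let $\mathcal M$ be the set of linear maps in $\mathcal G_1$, and let $\mathcal L$ be its linear span.*

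By continuity, $\mathcal G_k$ is closed under the three operations, and under composition on the left with members of $\mathcal G_1$.

A circuit becomes part of a game as follows. Use one state for each input and one *gate* state for each constant or operation. Add an absorbing *sink* whose rewards and table are zero.

- A convex combination moves at random to its operands.
- Adding $c$ pays $c$ and moves to the operand. A constant $c$ pays $c$ and moves to the sink.
- An application of $f$ uses the rule $f$, and its action $a$ leads to the operand $g_a$.

All other rewards at gates are zero. States not of the third kind use a fixed rule $f_0\in\mathcal F$, with all actions alike. If the inputs have values $x$, backward induction gives the output a value $g_\beta(x)$. As $\beta\to1$, $g_\beta$ tends to the circuit $g$ uniformly on compact sets.

A *smoothing* of $f$ is a map $\tilde f(q)=\int f(q+z)\phi(z)\,dz$, where $\phi$ is a smooth probability density with compact support. Smoothings satisfy (1), and $f$ is a locally uniform limit of them.

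**Lemma 8** *The set $\mathcal M$ is closed and convex, contains $0$ and $I$, and is closed under products and under $X\mapsto I-X$. Thus $\mathcal L$ is an algebra. Moreover, let $D:E\to E$ be the derivative of a smoothing $\tilde f$ with respect to one entry, at any table. Then $e^{-tD}\in\mathcal M$ for all $t\ge0$, and $D\in\mathcal L$.*

**Proof.** Among the first assertions, only closure under $I-X$ needs an argument. If $g$ is a one-input circuit, then so is $g^\dagger(x)=x+g(-x)$. Indeed, the identity gives $0$, and a constant $c$ gives $x+c$. The transformation commutes with convex combinations and with adding constants. By (1),

$$x+f((g_a(-x))_a)=f((g_a^\dagger(x))_a).$$

The claim follows by induction on the circuit, and it passes to limits. For linear $X$ we have $X^\dagger=I-X$.

Approximating the integral by convex combinations shows that $\mathcal G_1$ is closed under applying $\tilde f$. Let $D$ be the derivative at $q$ with respect to entry $a$. Apply $\tilde f$ to the table whose entry at $a$ is $q(a)+(1-\varepsilon)x$ and whose other entries are $q(b)+x$. Then subtract $\tilde f(q)$. By (1), the resulting member of $\mathcal G_1$ is

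$$x\mapsto x-\varepsilon Dx+O(\varepsilon^2),$$

uniformly on compact sets. Its $m$-fold iterate with $\varepsilon=t/m$ tends to $e^{-tD}$ as $m\to\infty$. Differentiating at $t=0$ gives $D\in\mathcal L$. □

Call $\mathcal F$ *irreducible* if $0$ and $E$ are the only subspaces invariant under $\mathcal L$. In that case Wedderburn's theorem says that $\mathcal L$ is a full matrix algebra over $\mathbb K=\mathbb R$, $\mathbb C$ or the quaternions, acting on $E\cong\mathbb K^m$. In particular, its only two-sided ideals are $0$ and $\mathcal L$.

**Lemma 9** *If $\mathcal F$ is irreducible and not hierarchical, then $\mathcal M=\mathcal L$. In particular, $cI\in\mathcal M$ for every real $c$.*

**Proof.** We first show that $\mathcal M$ is unbounded. If $d=1$, some rule is not monotone, so some smoothing has a derivative $D<0$. The maps $e^{-tD}$ are then unbounded.

Suppose $d\ge2$. Then $\mathcal L$ is not just $\mathbb RI$, so it contains an element $Y$ with eigenvalue $i$. The convex set $\mathcal M$ has affine hull $\mathcal L$ and is symmetric about $I/2$. Hence $I/2$ is an interior point of $\mathcal M$ in $\mathcal L$. For small $\varepsilon>0$, the map $X=I/2+\varepsilon Y$ lies in $\mathcal M$ and has a nonreal eigenvalue $\mu$. Some power $\mu^k$ has negative real part. Then $I-X^k\in\mathcal M$ has an eigenvalue of modulus greater than 1, and its powers are unbounded.

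An unbounded closed convex set has a recession direction. By symmetry, the opposite direction is one too. Since $0\in\mathcal M$, the set

$$\mathcal J=\{Y: cY\in\mathcal M\text{ for all real }c\}$$

is nonzero. It is a subspace by convexity. It is a two-sided ideal because $\mathcal M$ is closed under products and spans $\mathcal L$. Therefore $\mathcal J=\mathcal L$. □

**Lemma 10** *Suppose $\mathcal F$ is irreducible and not hierarchical. Then some $\mathcal F$-game has two solutions. There are also a game, an initial Q-function and rates satisfying Assumption 1 for which $Q_t$ almost surely fails to converge.*

**Proof.** Fix $e\ne0$. By irreducibility and Lemma 9, $\mathcal Me=E$. Choose $X_0,\dots,X_d\in\mathcal M$ so that $e$ is interior to the simplex with vertices $X_je$. Approximate these maps by circuits $g^j$ with a common input, and take $\beta$ close to 1. There are then probabilities $p_j$ with

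$$e=\beta\sum_jp_j\big(g^j_\beta(e)-g^j_\beta(0)\big).$$

Let every action at the input pay $-\beta\sum_jp_jg^j_\beta(0)$ and lead to output $j$ with probability $p_j$. The input values $0$ and $e$ both extend to solutions.

For the second claim, choose a circuit $g$ and $\beta<1$ with $|\beta g_\beta(x)+3x|<1/2$ whenever $|x|=1$. Let every action at the input pay zero and lead to the output. Each round $j=1,2,\dots$ begins with all entries at the input equal to a unit vector $x$.

Hold these entries fixed and update the others cyclically, using rate $1/(m+2^j)$ in pass $m\ge1$. By (A2) and backward induction over the gates, the output value $V$ tends to $g_\beta(x)$. Stop when every updated entry has received total rate at least 1 and $y=\beta V$ satisfies $|y+3x|<1$. This happens almost surely.

The norm of $(1-\gamma)x+\gamma y$ is below $1/4$ at $\gamma=1/4$ and above 2 at $\gamma=1$. Choose $\gamma>1/4$ at which it equals 1. Since $|y-x|>3$, this new unit vector is more than $3/4$ away from $x$, and $\gamma<2/3$. Move each input entry to it by $2^j$ updates with the rate $\alpha$ given by $(1-\alpha)^{2^j}=1-\gamma$.

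In round $j$, each entry receives total rate at least $1/4$ and total squared rate at most $2^{1-j}$. Assumption 1 holds, and the input moves by more than $3/4$ in every round. □

It remains to remove irreducibility.

**Lemma 11** *If $\mathcal F$ is continuous and not hierarchical, there is a continuous, irreducible, nonhierarchical scheme $\mathcal F'$ with the following properties.*

1. *Every learning process in an $\mathcal F'$-game is a fixed affine image of a learning process in an $\mathcal F$-game, with the same rates and draws. The latter game and its initial Q-function do not depend on the rates.*
2. *If some $\mathcal F'$-game has two solutions, so does some $\mathcal F$-game.*
3. *If $\mathcal F$ has linear growth, so does $\mathcal F'$.*

**Proof.** We use induction on $d$. If $\mathcal F$ is irreducible, take $\mathcal F'=\mathcal F$. Otherwise let $U$ be a proper nonzero invariant subspace. By Lemma 8, the derivatives of every smoothing preserve $U$. Integrating along a segment and passing to the limit gives

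$$f(q+w)-f(q)\in U\qquad\text{for all }w\in U^A.$$

Thus $\mathcal F$ induces a *quotient* scheme on $E/U$. It also induces a *restricted* scheme on $U$, consisting of all the rules $f_q(w)=f(q+w)-f(q)$. Both schemes are continuous, and both inherit linear growth.

They cannot both be hierarchical. If they were, list the functionals of the quotient scheme first, followed by extensions to $E$ of those of the restricted scheme. Definition 4 holds for the first group directly. For the second group, its hypothesis gives $q'-q\in U^A$, and its conclusion follows from $f(q')-f(q)=f_q(q'-q)-f_q(0)$.

*Case 1: the restricted scheme is not hierarchical.* Consider one of its games, with rule $(f_s)_{q_s}$ at state $s$. Subtracting a constant from $q_s$ does not change this rule, so assume $f_s(q_s)=0$. Form the $\mathcal F$-game with rewards $r(s,a)+q_s(a)$. The substitution $Q(s)=q_s+w(s)$ carries learning processes to learning processes and solutions to solutions.

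*Case 2: the restricted scheme is hierarchical.* Then the quotient scheme is not. Lift the rewards and initial tables of a quotient game to $E$. The resulting learning process projects onto the given one. Solutions lift as well. If $q$ is any lift of a solution, then $Tq-q$ has entries in $U$. The equation $T(q+w)=q+w$ is the Bellman equation of a game for the restricted scheme with rewards $Tq-q$, and Lemma 5 solves it.

In either case, apply the induction hypothesis to the nonhierarchical scheme of smaller dimension. □

These lemmas combine to give the main result.

**Theorem 12** *A scheme is convergent if and only if it is continuous and hierarchical. In that case $Q_t$ converges with probability 1 to the unique solution of the game. For a continuous scheme, each of the following is also equivalent to being hierarchical:*

1. *every game has at most one solution;*
2. *value iteration converges in every game from every initial Q-function.*

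**Proof.** Lemma 5 gives all the sufficiency statements, and Lemma 6 shows that continuity is necessary. By Lemmas 10 and 11, a continuous scheme that is not hierarchical is not convergent, and has a game with two solutions.

Take two copies of that game and let every transition switch copies. Start value iteration with one solution on each copy. It exchanges the two solutions forever. □

### 4.2 On the Learning Rates

The rates in Lemmas 6 and 10 update one entry at a time. They can be used with any exploration that visits every pair infinitely often, by setting the rate to zero on unwanted visits. However, they were designed to cause trouble. We now show that ordinary rates fail too.

We use a theorem of Leshno et al. (1993). If $\psi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then linear combinations of the functions $\psi(\lambda(x))$, with $\lambda$ affine, approximate every continuous function on $\mathbb R^m$ uniformly on compact sets.

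**Lemma 13** *Let $\mathcal F$ be continuous, irreducible and not hierarchical, with linear growth. If some rule is not linear, then $\mathcal G_k$ contains every continuous map $E^k\to E$.*

**Proof.** Suppose $\mathbb K\ne\mathbb R$. Then $E$ has a complex structure that commutes with $\mathcal L$. By Lemma 8, every smoothing is holomorphic. It has linear growth, so it is affine by Liouville's theorem. Every rule is then affine, and hence linear since $f(0)=0$. This contradiction shows that $\mathbb K=\mathbb R$, so $\mathcal M=\mathcal L$ contains all linear maps.

It follows that $\mathcal G_k$ is a vector space containing all affine maps. Choose a nonlinear $f$, tables $q,u$ and a functional $\ell$ such that $\psi(t)=\ell f(q+tu)$ is not affine. By linear growth, $\psi$ is not a polynomial. For every $e\in E$ and real affine $\lambda$, the map $x\mapsto\psi(\lambda(x))e$ belongs to $\mathcal G_k$. The approximation theorem completes the proof. □

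**Theorem 14** *Let $\mathcal F$ be continuous and not hierarchical, with linear growth. There are an $\mathcal F$-game, an initial Q-function and a constant $C$ with the following property. For every deterministic sequence $\alpha_t\in[0,1)$ with $\sum\alpha_t=\infty$, learning with $\alpha_t(s,a)=\alpha_t$ satisfies*

$$\Pr(Q_t\text{ converges})\le C\sum_t\alpha_t^2.$$

For example, the rates $1/(t+t_0)$ fail with probability $1-O(1/t_0)$.

**Proof.** By Lemma 11 we may assume that $\mathcal F$ is irreducible. We make two slowly changing states follow a vector field $v$ on $E^2$.

*The vector field.* If some rule is nonlinear, identify $E^2$ with $\mathbb C^d$ and put

$$v(x)=ix+(1-|x|^2)x,\qquad\Theta=\pi,\qquad K_0=\{1/2\le|x|\le3/2\}.$$

In time $\Theta$, the flow maps $K_0$ into its interior and displaces each point by more than 1. If all rules are linear, put $v(x)=x$, $\Theta=1/2$ and $K_0=\{|x|=1\}$. The flow then ends with $|x|>3/2$. In both cases it stays in $|x|<2$.

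By Gronwall's inequality, there is $\kappa>0$ such that these conclusions hold for every path from $K_0$ with $\int|x'-v(x)|\le\kappa$. The integral runs until time $\Theta$, or until the path first reaches $|x|=2$.

By Lemma 13 in the nonlinear case, and Lemma 9 in the linear case, there is a pair of two-input circuits $G=(G_1,G_2)$ with

$$|G(x)-x-v(x)|\le\kappa/(2\Theta)\qquad\text{for }|x|\le2.$$

In the linear case we take all constants in the circuits to be zero. This is possible because deleting them replaces $G$ by $G-G(0)$, which at most doubles the approximation error.

*The game.* Every action at input $j$ pays zero. It moves to the output of $G_j$ with probability $\varepsilon$ and otherwise stays put. Let $\beta=1-\varepsilon^2$. The sink remains at zero, and we omit it from the variables. Let $x_j$ denote one fixed entry at input $j$.

Set $R_s=3$ at the inputs and $R_s=0$ at the sink. At the gates, in backward order, choose $R_s$ so that

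$$|r(s,a)|+|f_{s'}(q)|\le R_s-1$$

for every action $a$, every successor $s'$ and every $\|q\|\le R_{s'}$. These bounds do not depend on $\varepsilon$. Choose $\sigma\in(0,1)$ so that $|f_0(w)|\le\varepsilon^2$ whenever $\|w\|\le\sigma$.

Let $K$ be the compact set of Q-functions such that $x\in K_0$, all entries at input $j$ are within $\sigma$ of $x_j$, and $\|Q(s)\|\le R_s$ at every gate. Take any $Q_0\in K$.

*The mean dynamics.* Consider any trajectory of $\dot Q=TQ-Q$ from $K$, up to time $\tau=\Theta/\varepsilon$ and while $|x|\le2$. Differences between entries at an input decay exponentially. The bounds at the gates are preserved, and become strict. Writing $V_j$ for the value of output $j$, we have

$$\dot x_j=\varepsilon(V_j-x_j)+O(\varepsilon^2).$$

Thus $x$ is Lipschitz in the slow time $\theta=\varepsilon t$, uniformly in $\varepsilon$.

In slow time, a gate entry $z$ obeys $\varepsilon\,dz/d\theta=y-z$, where $y$ is its Bellman target. It is therefore an exponentially weighted average of targets over a window of width $\varepsilon$. Backward induction over the gates, using uniform continuity of the rules on bounded sets, gives $V_j-G_j(x)\to0$ as $\varepsilon\to0$. For each $\theta_0>0$, this holds uniformly over trajectories and over $\theta\ge\theta_0$. The difference is bounded for $\theta<\theta_0$.

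We may therefore fix $\varepsilon$ so small that $\int|dx/d\theta-v(x)|\,d\theta\le\kappa$. Every trajectory from $K$ then stays inside one open ball $B$ until time $\tau$. At that time:

- in the nonlinear case, $Q$ is interior to $K$ and $x$ has moved by more than 1;
- in the linear case, $|x|>3/2$ and the other inequalities defining $K$ are strict, so that $Q/|x|\in K$.

*The noise.* Write (2) as $Q_{t+1}=Q_t+\alpha_t(TQ_t-Q_t+\xi_t)$. The $\xi_t$ are martingale differences, bounded while $Q_t\in B$. Divide time into consecutive blocks, ending each block when its rates first sum to at least $\tau$.

There is $\eta>0$ with the following property. Suppose a block starts in $K$, its rates are at most $\eta$, and its partial sums of $\alpha_t\xi_t$, stopped on leaving $B$, have norm at most $\eta$. Then the conclusion above holds at the end of the block. Otherwise, take counterexamples with $\eta\to0$ and subtract the noise sums from their interpolated paths. By the Arzelà–Ascoli theorem and continuity of $T$, a subsequence tends to a trajectory from $K$. This trajectory either reaches the boundary of $B$ or violates one of the strict conclusions, which is impossible.

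By Doob's inequality, a block starting in $K$ fails with conditional probability at most $C\sum\alpha_t^2$, where the sum is over that block. Taking $C\ge\eta^{-2}$ also covers blocks with a rate above $\eta$. In the linear case the recursion is homogeneous, so we rescale $Q$ into $K$ at the start of each block.

With probability at least $1-C\sum_t\alpha_t^2$, no block fails. Then either $x$ moves by more than 1 in every block, or $|x|\to\infty$. □

## 5. Consequences for Particular Algorithms

Call a nonzero functional $\ell$ *monotone* for a scheme if $\ell q\le\ell q'$ implies $\ell f(q)\le\ell f(q')$ for all its rules. By Theorem 12, every convergent scheme has one, namely $\ell_1$.

### 5.1 Rules That Use Only an Agent's Own Payoffs

For real-valued rules satisfying (1), monotonicity is equivalent to nonexpansion (Crandall and Tartar, 1980). The case $d=1$ of Theorem 12 is therefore a converse to the convergence theorem of Littman and Szepesvári (1996).

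**Corollary 15** *A real-valued backup rule is convergent if and only if it is nonexpansive in the maximum norm.*

Littman (2001) observed that, in the cases covered by the NashQ theorem, an agent can manage without the other agents' Q-functions. This reflects a general restriction. Call a scheme on $\mathbb R^n$ *scale-free* if $f(\Lambda q)=\Lambda f(q)$ for every rule $f$ and every positive diagonal matrix $\Lambda$. Such a scheme makes no comparison between different agents' units. Call it *symmetric* if it is closed under renaming the agents.

**Corollary 16** *A symmetric, scale-free scheme is convergent if and only if each agent's value is a nondecreasing function of that agent's own payoffs alone.*

**Proof.** Such a scheme is nonexpansive in each coordinate, hence continuous, and it is hierarchical.

For the converse, note that a nonzero limit $\ell$ of monotone functionals $\ell^{(j)}$ is monotone. Indeed, suppose $\ell q\le\ell q'$, and choose $u$ with $\ell u=1$. For each $\varepsilon>0$ and large $j$ we have $\ell^{(j)}q\le\ell^{(j)}(q'+\varepsilon u)$. Applying monotonicity and (1), then letting $j\to\infty$, gives $\ell f(q)\le\ell f(q')+\varepsilon$.

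By scale-freeness, every $\ell_1\Lambda$ is monotone. Some coordinate functional is, up to sign, a limit of these, and sign does not affect monotonicity. By symmetry, every coordinate functional is monotone. □

### 5.2 Rules That Back Up the Payoff of a Strategy

Call a rule *feasible* if $f(q)$ always lies in the convex hull of the entries of $q$. Given an agent $i$ with at least two actions and a vector $c$, let $q_c$ be the table equal to $c$ when $i$ takes its first action, and to $0$ otherwise. In this stage game, agent $i$ alone chooses between two outcomes.

**Corollary 17** *Let $\mathcal F$ be a convergent scheme of feasible rules on $\mathbb R^n$, with $n\ge2$. Some agent $i$ has the following property. For every rule in which $i$ has at least two actions, and every $M>0$, there is $c$ with $|c^i|=M$ such that $f(q_c)$ puts probability at least $1/2$ on the outcome worse for $i$.*

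**Proof.** Let $\ell$ be monotone, and choose $i$ so that $\ell$ is not a multiple of the $i$th coordinate. There is $e$ with $\ell e=0$ and $e^i=M$. By feasibility, $f(q_c)=p(c)c$ with $p(c)\in[0,1]$. By Theorem 12, $p$ is continuous away from $0$.

When $\ell c\ne0$, the number $p(c)=\ell f(q_c)/\ell c$ depends only on $\ell c$. Choose $u$ with $\ell u=1$. Then $p(e+\varepsilon u)=p(-e+\varepsilon u)$, and so $p(e)=p(-e)$. If this number is at most $1/2$, take $c=e$. Otherwise take $c=-e$. □

This excludes every backup rule that returns the payoffs of a Nash, correlated, coarse correlated or Stackelberg equilibrium. It also excludes their approximate versions with any fixed tolerance, and logit equilibrium at any fixed temperature.

### 5.3 Coco Values

Side payments allow a rule to be infeasible, and two-agent Coco-Q does converge (Sodomka et al., 2013). Chen et al. (2026) extend its Bellman equation to more agents by backing up the Harsanyi–Shapley value (Kohlberg and Neyman, 2021). They prove uniqueness of the solution under a spectral condition, and conjecture that this condition always holds.

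For three agents $i,j,k$, the rule is

$$f^i(q)=\tfrac13\big[m+\delta_i-\tfrac12(\delta_j+\delta_k)\big]. \tag{4}$$

Here $m$ is the largest total payoff, and $\delta_i$ is the value of the zero-sum game in which $i$ maximizes $q^i-q^j-q^k$ against the coalition of $j$ and $k$. This rule is Lipschitz and satisfies (1). By Theorem 12, uniqueness in all games is equivalent to its being hierarchical. A small amplifier shows that both fail.

**Proposition 18** *Under rule (4), there is a deterministic game with six states and $\beta=3/4$ that has a continuum of solutions. Hence the rule is not hierarchical, and Theorem 14 applies to it.*

**Proof.** The states are pairs $(i,\sigma)$ with $i\in\{1,2,3\}$ and $\sigma=\pm1$. Each agent names one of the three agents. The agent $k$ named by a majority is fined, with $k=1$ if there is no majority. Agent $k$ receives $-2$ and the others receive $1$. The next state is $(k,\sigma)$ if $k=i$, and $(k,-\sigma)$ otherwise.

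Fix $|t|\le1$. Give state $(i,\sigma)$ the value $\sigma t$ for agent $i$ and $-\sigma t/2$ for each other agent. All entries of the resulting tables have total payoff zero, so $m=0$. Being fined is each agent's worst outcome, and the other two agents can force it. Thus at $(i,\sigma)$,

$$\delta_i=2(-2+\beta\sigma t),\qquad\delta_k=2(-2-\beta\sigma t)\quad(k\ne i).$$

Rule (4) returns $\frac43\beta\sigma t=\sigma t$ to agent $i$ and $-\sigma t/2$ to each of the others. Every such $t$ therefore gives a solution. □

### 5.4 Nash Q-Learning

We return to the ground between coordination and conflict. Suppose the rewards and initial tables lie in a nonzero subspace $E\subseteq\mathbb R^n$. A *Nash scheme* on $E$ has one rule for each product of finite action sets, and always returns the payoffs of a Nash equilibrium.

**Theorem 19** *A convergent Nash scheme on $E$ exists if and only if $\dim E=1$. Its limit is then the Nash Q-function of a stationary equilibrium.*

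Dimension one means that the agents form two opposed teams of arbitrary sizes, one possibly empty, apart from agents whose payoffs are always zero. Teammates still randomize independently.

**Proof.** If $\dim E\ge2$, choose an agent $i$ and vectors $u,e\in E$ with $u^i=1$, $e^i=0$ and $e\ne0$. For $\varepsilon>0$, every Nash rule has $f(q_{e+\varepsilon u})=e+\varepsilon u$ and $f(q_{e-\varepsilon u})=0$. It is discontinuous, so Theorem 12 excludes it.

If $E=\mathbb Rw$, each table is $uw$ for a real table $u$. Treat agents with $w^i\ge0$ as maximizers of $u$, and the rest as minimizers. Appendix A constructs an equilibrium payoff $\operatorname{val}(u)$ that is monotone and commutes with adding constants. The rules $uw\mapsto\operatorname{val}(u)w$ form a continuous, hierarchical Nash scheme.

At the limit $Q_*$, choose in each state a stage equilibrium with the selected payoff. A stationary profile whose values solve the Bellman equation, and which is an equilibrium of every table $Q_*(s)$, is an equilibrium of the stochastic game (Filar and Vrieze, 1997, Theorem 4.6.5). □

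## 6. Related Work

Littman and Szepesvári (1996) and Szepesvári and Littman (1999) proved convergence of Q-learning with nonexpansive operators. Hu and Wellman (2003) applied this framework to global optima and saddle points, and Bowling (2000) showed that the contraction argument fails when the two kinds are mixed. Littman (2001) built separate algorithms for the two cases. Greenwald and Hall (2003) proposed correlated equilibrium as the backup.

Sodomka et al. (2013) proved convergence of Coco-Q by separating it into cooperative and competitive parts. Ordered levels of objectives appear in the multicriteria learning of Gábor et al. (1998). Lemma 5 is a direct extension of these ideas. The new statement in Theorem 12 is that nothing else converges.

The negative results we know of concern particular operators. Kearns et al. (2000) and Zinkevich et al. (2005) gave general-sum games in which equilibrium value iteration fails, and the negative half of Theorem 19 is close to their examples. Asadi and Littman (2017) exhibited multiple fixed points and unstable learning for the Boltzmann operator. We know of no earlier necessary condition covering arbitrary backup rules.

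Several of our tools have precedents. Daskalakis et al. (2023) and Jin et al. (2023) encode circuits in stochastic games to prove hardness, using gates designed for equilibrium behavior. Deriving triangular form from restrictions on spectra is a classical theme (Radjavi and Rosenthal, 2000). The last step of Theorem 14 uses the differential equation method of stochastic approximation (Borkar, 2008).

Appendix A adapts the minimax method of critical point theory (Rabinowitz, 1986), and in particular the idea of a monotone choice of critical value used by Viterbo (1992). For a team facing one adversary, von Stengel and Koller (1997) showed that the team's maxmin value is an equilibrium payoff.

## 7. Conclusions

The backup rules that make Q-learning converge in every stochastic game are exactly the continuous, hierarchical ones. Such a rule can use the other agents' payoffs in two ways. It can form fixed linear combinations of them, and it can let one combination govern the evaluation of a later one. Any other dependence prevents convergence in some game. Among continuous rules, the obstruction already appears in the Bellman equation, before any sampling takes place.

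The characterization concerns memoryless rules satisfying (1), and guarantees that hold for all games. Its counterexamples may need many states and a discount factor close to 1. Some restriction of the latter kind is unavoidable, since every Lipschitz rule gives a contraction when $\beta$ is small. Finding the discount factor at which a given rule first fails remains open. A general guarantee of equilibrium learning must use more than the current table, for example stored policies or control over the learning rates.

## Appendix A. A Monotone Equilibrium Value for Two Teams

Let $X$ and $Y$ be the products of the mixed-strategy simplices of the maximizers and the minimizers. An empty product is a point. Extend the table $u$ multilinearly to $X\times Y$.

For a continuous map $\rho:X\times Y\to X$, call $(x,y)$ a *rest point* if $\rho(x,y)=x$. The rest points form a compact set, which is nonempty by Brouwer's theorem. Define

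$$m(\rho)=\min\{u(x,y):\rho(x,y)=x\},\qquad\operatorname{val}(u)=\sup_\rho m(\rho).$$

This value is monotone in $u$ and commutes with adding constants.

**Lemma 20** *Some Nash equilibrium has payoff $\operatorname{val}(u)$.*

**Proof.** For $z=(x,y)$, and with $\Pi$ denoting Euclidean projection, put

$$\xi(z)=\Pi_X(x+\nabla_xu(z))-x,\qquad\eta(z)=\Pi_Y(y-\nabla_yu(z))-y.$$

These maps are Lipschitz, and they satisfy $\langle\nabla_xu,\xi\rangle\ge|\xi|^2$ and $\langle\nabla_yu,\eta\rangle\le-|\eta|^2$. Since $u$ is linear in each agent's own strategy, their common zeros are Nash equilibria.

For small $h\in(0,1)$, the maps $F_+(z)=(x+h\xi(z),y)$ and $F_-(z)=(x,y+h\eta(z))$ take $X\times Y$ into itself, $F_+$ is injective, and

$$u(F_+(z))\ge u(z)+\tfrac h2|\xi(z)|^2,\qquad u(F_-(z))\le u(z)-\tfrac h2|\eta(z)|^2.$$

The first component of $F_+^{-1}$ is continuous on the compact image of $F_+$. Extend it to a continuous map $R:X\times Y\to X$, using Tietze's theorem followed by $\Pi_X$.

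Given $\rho$, let $\rho'(x,y)$ be the first component of

$$F_+\big(\rho(F_-(R(x,y),y)),\,y\big).$$

Choose a rest point $(x,y)$ of $\rho'$ with $u(x,y)\le\operatorname{val}(u)$. Put $\bar x=\rho(F_-(R(x,y),y))$ and $z=(\bar x,y)$. Then $F_+(z)=(x,y)$, so $R(x,y)=\bar x$. Hence $\rho(F_-(z))=\bar x$, which says that $F_-(z)$ is a rest point of $\rho$. Therefore

$$m(\rho)+\tfrac h2|\eta(z)|^2\le u(z)\le\operatorname{val}(u)-\tfrac h2|\xi(z)|^2.$$

Let $m(\rho)$ tend to $\operatorname{val}(u)$. Any limit point of the corresponding points $z$ has $\xi=\eta=0$ and payoff $\operatorname{val}(u)$. □
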